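# A stretched-exponential lower bound for cumulative weighting of distinct outcomes at constant gain

Claude

*Autonomous unpublished manuscript*

**Abstract** Model-based optimization methods refit a distribution to a weighted sample, and their sampling error is normally controlled by enlarging the sample. The tilted update of cumulative weighting optimization (CWO) spreads its weight over the set of distinct elite outcomes. We show that no polynomial sample size is large enough for such an update. The setting is LeadingOnes on $n$ bits, with an unclipped Bernoulli product model, a nondecreasing quantile threshold, and mean-vector smoothing at a constant gain. If every elite outcome receives at least as much total weight as any worse one, then $\exp(\Omega(n^{1/3}/\ln n))$ evaluations are necessary for every nondecreasing, possibly adaptive, sequence of sample sizes. For the tilted update, this holds for every concave weighting function and every fitness function, also under uniform exploration. The exponent is exact: without exploration, the tilted update succeeds with $\exp(O(n^{1/3}\ln n))$ evaluations. In the same setting, counting outcomes with multiplicity makes the cost polynomial, and the uniform CWO update needs only $O(n^2\ln n)$ evaluations.

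**Keywords** Stochastic optimization · Cumulative weighting · Genetic drift · Lower bounds

## 1 Introduction

When an objective function can be evaluated but offers no usable structure, a common approach is to maintain a probability distribution over the solutions and refit it to the better samples. The cross-entropy (CE) method and estimation of distribution algorithms are of this kind. Their convergence theory, for example [2], lets the sample size grow so that the algorithm follows a deterministic limit.

Lin and Marcus [1] added cumulative weighting optimization (CWO) to this class. They show that its exact version converges to an optimal solution, and they analyze a Monte Carlo version with vanishing gain and polynomially growing samples. They then test two implementations at constant gain. The *uniform* update uses only the ranks of the samples. The *tilted* update first weights each elite outcome according to its value. They report, with some surprise, that the uniform update performs better, and they give no bound on the cost of either. We ask how far their guarantees can be made quantitative for these two updates.

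The closest earlier results concern CE and its relatives on the LeadingOnes function. Wu, Kolonko and Möhring [3] prove a polynomial bound for CE with samples of size $n^{1+\epsilon}$. Lehre and Nguyen [4] and Doerr and Krejca [5] give sharper bounds for related algorithms whose frequencies are clipped away from 0 and 1. The exponential lower bound in [4] requires weak selection and disappears under better tuning. The main danger for these algorithms is genetic drift, the random motion of frequencies that selection has not yet reached. Doerr and Zheng [6] show that, at constant gain, drift absorbs such a frequency in a time proportional to the number of selected samples. In all of these analyses a polynomial sample makes drift harmless.

This remedy fails when weight is assigned to distinct outcomes instead of samples. On LeadingOnes, at constant gain and without exploration, we prove the following high-probability bounds. The upper bounds use the identity fitness function and a suitable fixed sample size.

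| Update | Number of evaluations |
|---|---|
| Any update monotone in distinct elite outcomes, with any nondecreasing sample sizes | $\exp(\Omega(n^{1/3}/\ln n))$ (Theorem 1) |
| Tilted | $\exp(O(n^{1/3}\ln n))$ (Theorem 2) |
| Tilted, outcomes counted with multiplicity | polynomial (Theorem 3) |
| Uniform | $O(n^2\ln n)$ (Theorem 3) |

The lower bound is the main result. Besides the tilted update, it covers rank weighting after removal of duplicate outcomes. It also covers equal weighting of the elite outcomes, in the spirit of the fitness uniform selection of Hutter and Legg [7]. Its proof uses the ancestral duality of population genetics [8]. That a few leading individuals can make the effective size of a population polylogarithmic in its true size is a known phenomenon for traveling fronts [9]. Theorem 3 adapts the low-drift method of [5, 6] and is included for comparison.

Section 2 states the problem and the algorithm, and Sect. 3 defines the weight updates. Section 4 proves the lower bound. Section 5 proves the upper bounds.

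## 2 Problem

The solution space is $\{0,1\}^n$, and the objective to be maximized is LeadingOnes,
$$H(x)=\max\{y\ge 0: x_1=\dots=x_y=1\}.$$
We call $H(x)$ the *value* of $x$. Let $g_p$ be the product of Bernoulli distributions with frequencies $p\in[0,1]^n$, and let $U$ be the uniform distribution. Three constants are fixed independently of $n$: a gain $\alpha\in(0,1)$, an exploration rate $\varsigma\in[0,1)$, and an elite fraction $\rho\in(0,1-\varsigma)$.

**Algorithm A.** Set $p_0=(\frac12,\dots,\frac12)$ and $\gamma_{-1}=0$. For $k=0,1,\dots$:

1. Draw $N_k$ independent samples $x_k^j$ from $(1-\varsigma)g_{p_k}+\varsigma U$. According to its *source*, each is a *model sample* or an *exploration sample*. Let $t_k$ be the largest sampled value and $\hat\gamma_k$ the $\lceil(1-\rho)N_k\rceil$-th smallest.
2. Choose an integer threshold $\gamma_k$ with $\max(\gamma_{k-1},\hat\gamma_k)\le\gamma_k\le\max(\gamma_{k-1},t_k)$. The samples of value at least $\gamma_k$ are *elite*, and $Y_k$ is the set of their values.
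3. Choose weights $a_k^j\ge0$ with $\sum_j a_k^j=1$.
4. Set $p_{k+1}=(1-\alpha)p_k+\alpha\sum_j a_k^jx_k^j$.

If the update weights only elite samples and there are none, we set $p_{k+1}=p_k$. The *basic threshold* is $\gamma_k=\max(\gamma_{k-1},\hat\gamma_k)$. The *cost* is $T=N_0+\dots+N_k$, where $k$ is the first iteration that samples the optimum.

**Assumption 1** The sample sizes are nondecreasing. Each of $N_k$, $\gamma_k$ and $a_k^j$ is a function of the values observed before it is chosen.

**Remark 1** Step 4 is the mean-vector update (20) of [1], with $\lambda_k=0$ and constant gain. Algorithm 2 of [1] smooths instead by mixing the two most recently fitted densities. The two are presented there as counterparts, and we analyze only the first. The adaptive threshold and sample-size rules of that algorithm are allowed here when its tolerance $\epsilon$ is at most 2 in units of $H$. So are the parameters $\alpha=0.7$, $\varsigma=0.02$, $\rho=0.6$ of its tilted experiments. As in [1], frequencies are not clipped.

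Let $m_k(y)$ be the number of samples of value $y$, let $c_k(y)$ be their total weight, and let $W_k(y)=\sum_{y'\ge y}c_k(y')$. Write $q_{k,i}=1-p_{k,i}$, with $q_{k,n+1}=1$, and
$$G_k(y)=\prod_{i\le y}p_{k,i},\qquad f_k(y)=G_k(y)\,q_{k,y+1},\qquad Q_k(y)=\sum_{i\le y}q_{k,i}.$$
A model sample has value at least $y$ with probability $G_k(y)\ge1-Q_k(y)$, and value exactly $y$ with probability $f_k(y)$.

Let $\mathcal F_k$ be the full history before iteration $k$. Let $\mathcal G_k$ add to it the values and sources in iteration $k$. Given $\mathcal G_k$, the bits of a model sample of value $y$ in positions $i\ge y+2$ are independent Bernoulli variables with means $p_{k,i}$. Hence, if only model samples carry weight, the new frequencies
$$p_{k+1,i}=(1-\alpha)p_{k,i}+\alpha W_k(i)+\alpha\sum_{j:\,H(x_k^j)\le i-2}a_k^j\,x_{k,i}^j\tag{1}$$
are conditionally independent, and
$$E[q_{k+1,i}\mid\mathcal G_k]=(1-\alpha W_k(i-1))\,q_{k,i}+\alpha c_k(i-1).\tag{2}$$

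Throughout, $\theta=(1-\rho-\varsigma)/2$.

**Lemma 1** *If $Q_k(b)\le\theta$, then $\Pr(\gamma_k\ge b\mid\mathcal F_k)\ge\theta$.*

*Proof* A sample has value below $b$ with probability at most $\varsigma+\theta=1-\rho-\theta$. The event $\hat\gamma_k<b$ requires at least $(1-\rho)N_k$ such samples. Apply Markov's inequality. □

## 3 Probability weighting functions and weight updates

A *weighting function* is a nondecreasing Lipschitz map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. In [1] it is called *optimal-seeking* if it is strictly concave. We assume only concavity, and write $K$ for the Lipschitz constant. A *fitness function* $\phi$ is any strictly increasing function of the value.

CWO starts from a probability vector $\tau$ on the observed values and sets
$$c_k(y)=w\Big(\sum_{y'\ge y}\tau(y')\Big)-w\Big(\sum_{y'>y}\tau(y')\Big).\tag{3}$$
This weight is shared equally by the samples of value $y$. We consider three choices of $\tau$.

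- **Uniform:** $\tau(y)=m_k(y)/N_k$ on all values, elite or not.
- **Tilted:** $\tau(y)\propto\phi(y)-\phi(\min Y_k)$ on $Y_k$.
- **Tilted with multiplicities:** $\tau(y)\propto m_k(y)\,(\phi(y)-\phi(\min Y_k))$ on $Y_k$.

In the last two cases, a lone elite value receives all the weight.

**Remark 2** Step 2 of Algorithm 3 in [1] normalizes the tilt over the *set* of elite values, while the sums in its step 3 are indexed by samples. When there are ties, the two steps must count values in the same way. Counting each value once gives the tilted update, and counting every occurrence gives the version with multiplicities. We analyze both.

The lower bound uses only the following property.

**Definition 1** An update is *value-monotone* if only elite samples carry weight and $c_k$ is nondecreasing on $Y_k$. When $\varsigma>0$, we also require $c_k(\min Y_k)=0$ whenever $|Y_k|\ge2$. The weight $c_k(y)$ need not be shared equally.

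**Proposition 1** *The tilted update is value-monotone for every concave $w$ and every $\phi$.*

*Proof* By (3), $c_k(y)$ is the increment of $w$ over an interval of length $\tau(y)$. As $y$ increases, this interval lengthens and moves to the left, where $w$ is at least as steep. If $|Y_k|\ge2$, then $\tau(\min Y_k)=0$. □

**Example 1** Let $\phi(y)=y$ and $w(p)=1-(1-p)^2$. Suppose the elite values $10,11,12$ occur $1000$, $500$ and $1$ times. The tilted update has $\tau=(0,\frac13,\frac23)$ and gives the single best sample weight $8/9$. With multiplicities, that sample has weight below $0.008$.

**Remark 3** The exponent $1/3$ has a simple heuristic explanation. A sample of size $N$ contains about $\ln N$ elite values, so the few best samples carry weight about $1/\ln N$. Each iteration therefore adds variance about $1/\ln^2N$ to every frequency that selection has not reached. About $n/\ln N$ iterations are needed, and the total variance $n/\ln^3N$ must be small.

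## 4 Lower bound analysis

In this section the update is value-monotone and Assumption 1 holds. Set
$$L=\frac{c_0\,n^{1/3}}{\ln n},\qquad d=\lceil3L\rceil,\qquad M=\lceil n^{1/3}\rceil,$$
where $c_0\in(0,1]$ is chosen at the end. All other constants depend only on $\alpha,\varsigma,\rho$, and not on $c_0$. We take $n$ large in terms of all constants.

We end the run before any iteration that would raise the total number of samples above $e^L$. We also end it after any iteration in which an exploration sample has value at least $d$, and we call that iteration *interrupted*. Let $k_0=0$ if $\varsigma=0$. Otherwise let $k_0$ be the first $k$ with $\gamma_{k-1}\ge d$. In an uninterrupted iteration $k\ge k_0$, only model samples carry weight.

Let $R_k=\max_{l<k}t_l$, with $R_0=-1$. Iteration $k$ is a *record* if $t_k>R_k$. A record has a nonempty elite set. Coordinate $i$ is *fresh* at time $k$ if $i\ge R_k+2$.

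We first give a criterion for a fresh frequency to become negligible. We then show that most records meet its two conditions: the best value is held by few samples, and it carries substantial weight.

### 4.1 Fresh coordinates

Let $\mathcal V_k$ be the list of values and sources before iteration $k$. It determines the weights used so far. With these weights frozen, define the *neutral process*
$$\pi_0=\tfrac12,\qquad\pi_{l+1}=(1-\alpha)\pi_l+\alpha\sum_ja_l^jB_l^j.\tag{4}$$
Here the $B_l^j$ are conditionally independent Bernoulli variables, with mean $\pi_l$ for model samples and $\frac12$ for exploration samples. If the elite set is empty, $\pi_{l+1}=\pi_l$. We write $E_\pi$ for expectation over this process. Note that $0<\pi_k<1$, and that $\pi_k$ and $1-\pi_k$ have the same law.

**Lemma 2** *Given $\mathcal V_k$, the fresh frequencies $p_{k,i}$ are independent copies of $\pi_k$, independent of the other frequencies.*

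*Proof* Fix a possible list $v$. Generate the $n$ coordinates of the samples independently of one another by (4), using the weights and sources determined by $v$. Every array of samples consistent with $v$ has the same probability under this scheme as under Algorithm A, up to a factor for the sources that depends only on $v$. Consistency with $v$ constrains only the first $R_k+1$ coordinates. □

Earlier drift may already have made many frequencies small, and then the best value can be held by many samples. The next lemma therefore measures the size of a set of samples against the current law of $\pi_k$.

**Lemma 3** *Freeze the weights, and suppose only model samples carry weight in iterations $k_0,\dots,k_1-1$. Let $0<u\le1/e$ and $0<\mu<1$, and let $s\ge3$ be an integer. Call one of these iterations* marked *if it has a set of $m$ samples, for some $m$, such that*
$$\alpha\sum_{j\text{ in the set}}a_k^j\ge\mu\qquad\text{and}\qquad E_\pi(1-\pi_k)^{m}\ge u.$$
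*If more than $6\mu^{-1}\ln s+16\mu^{-2}\ln(20\ln s)$ iterations are marked, then $E_\pi(1-\pi_{k_1})^s\ge u^{3/2}/6$.*

*Proof* In iteration $k$ write $\beta_j=\alpha a_k^j$, and let
$$\psi_k(z)=(1-\alpha)z+\sum_j(1-e^{-z\beta_j}).$$
If the elite set is empty, let $\psi_k(z)=z$. The function $\psi_k$ is increasing and concave, and $\psi_k(z)\le z$. From $1-x\le e^{-x}$ we obtain
$$E_\pi e^{-z\pi_{k+1}}\le E_\pi e^{-\psi_k(z)\pi_k}.\tag{5}$$

Define $\lambda_{k_1}=s-1$ and $\lambda_k=\psi_k(\lambda_{k+1})$. We claim that
$$E_\pi(1-\pi_{k_1})^s\ge E_\pi(1-\pi_k)^{\lambda_k+1}\qquad(k_0\le k\le k_1).\tag{6}$$
Let each of $r\ge1$ particles independently stay, with probability $1-\alpha$, or choose index $j$, with probability $\beta_j$. Let $J$ be the number that stay plus the number of distinct indices chosen. Expanding the $r$-th power of $1-\pi_{k+1}=(1-\alpha)(1-\pi_k)+\sum_j\beta_j(1-B_k^j)$ shows that its conditional mean is the mean of $(1-\pi_k)^J$ over $J$. By convexity of the exponential,
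$$e^{-(r-1)\beta}\le(1-\beta)e^{-(r-1)\beta/(1-\beta)}+\beta\le(1-\beta)^r+\beta.$$
Therefore
$$EJ=(1-\alpha)r+\sum_j\big(1-(1-\beta_j)^r\big)\le\psi_k(r-1)+1.$$
Iterating backward from $r=s$ gives $E_\pi(1-\pi_{k_1})^s=E(1-\pi_k)^{J_k}$, with $J_k$ independent of $\pi_k$. Concavity of the $\psi_l$ gives $EJ_k\le\lambda_k+1$. Jensen's inequality in the exponent now gives (6).

Next define $\nu_k$ by $E_\pi e^{-\nu_k\pi_k}=u$. Then $\nu_k\ge1$, and (5) gives $\nu_k\ge\psi_k(\nu_{k+1})$. The neutral process is a martingale on this time interval, so a marked iteration has $E_\pi e^{-m\pi_{k+1}}\ge E_\pi e^{-m\pi_k}\ge u$. Thus $\nu_{k+1}\ge m$ in a marked iteration.

Put $D_k=\ln(\lambda_k/\nu_k)$, and suppose that $D_k>1/20$ for all $k_0\le k\le k_1$. Let $h(x)=1-e^{-x}-xe^{-x}\ge0$. Since $\psi_k(z)-z\psi_k'(z)=\sum_jh(z\beta_j)$ and $\psi_k(z)\le z$,
$$D_k\le\int_{\nu_{k+1}}^{\lambda_{k+1}}\frac{\psi_k'(z)}{\psi_k(z)}\,dz\le\int_{\nu_{k+1}}^{\lambda_{k+1}}\Big(1-\frac1z\sum_jh(z\beta_j)\Big)\frac{dz}{z}\le D_{k+1}.\tag{7}$$
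A marked iteration falls into one of two cases.

*Case 1: the indices of the set with $\lambda_{k+1}\beta_j>1$ have $\sum\beta_j\ge\mu/2$.* Since $x-1+e^{-x}\ge x/e$ for $x\ge1$, we get $\lambda_k\le(1-\mu/6)\lambda_{k+1}$. As $\lambda_{k_0}>1$, this happens at most $6\mu^{-1}\ln s$ times.

*Case 2: the indices of the set with $\lambda_{k+1}\beta_j\le1$ have $\sum\beta_j\ge\mu/2$.* These indices have $\sum\beta_j^2\ge\mu^2/(4m)$. Also $h(x)\ge x^2/4$ on $[0,1]$, and $z\ge m$ throughout the integral in (7). Hence $D_k\le(1-\mu^2/16)D_{k+1}$. As $D_{k_1}\le\ln s$, this happens at most $16\mu^{-2}\ln(20\ln s)$ times.

These counts contradict the hypothesis, so $\lambda_k\le e^{1/20}\nu_k$ for some $k$. For $\pi\le\frac12$ we have $1-\pi\ge4^{-\pi}$, and $e^{1/20}\ln4<\frac32$. By symmetry, $E_\pi[e^{-\nu_k\pi_k};\pi_k\le\frac12]\ge u/2$. Therefore (6) and Jensen's inequality give
$$E_\pi(1-\pi_{k_1})^s\ge\tfrac12E_\pi\big[e^{-\frac32\nu_k\pi_k};\ \pi_k\le\tfrac12\big]\ge\tfrac12(u/2)^{3/2}\ge u^{3/2}/6.\qquad\square$$

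### 4.2 Records

The next lemma limits the progress made by a record. It also shows that the best samples of a record usually form a small set in the sense of Lemma 3.

**Lemma 4** *Each of the following holds with probability at least $1-e^{-L}$.*

1. *No iteration is interrupted.*
2. *Every iteration has $t_k\le R_k+d$.*
3. *Among the uninterrupted records $k\ge k_0$ with $t_k<n$, all but at most $2n^{3/5}$ satisfy*
$$E_\pi(1-\pi_k)^{m_k(t_k)}\ge n^{-2/5}.\tag{8}$$

*Proof* An exploration sample has value at least $d$ with probability $2^{-d}$. A sample of value above $R_k+d$ has ones in $d$ specified fresh coordinates. By Lemma 2, this has probability $2^{-d}$ given $\mathcal V_k$. Claims 1 and 2 follow because $e^L2^{-d}\le e^{-L}$.

For claim 3, let $k(i)$ be the first iteration with a sample of value at least $i-1$, and let $S_i$ be the set of such samples in that iteration. Call coordinate $i$ *bad* if $S_i$ consists of model samples of value exactly $i-1$ and $E_\pi(1-\pi_{k(i)})^{|S_i|}<n^{-2/5}$.

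Let $\mathcal H_i$ consist of $\mathcal V_{k(i)}$, the sources in iteration $k(i)$, and the values in that iteration truncated at $i-1$. If $k(i)$ does not exist, let it consist of all values and sources. These histories increase with $i$, and $\mathcal H_{i+1}$ determines whether $i$ is bad. Coordinate $i$ is fresh at time $k(i)$, and the truncated values involve only earlier coordinates. By Lemma 2, $p_{k(i),i}$ has the law of $\pi_{k(i)}$ given $\mathcal H_i$. So $i$ is bad with conditional probability at most $n^{-2/5}$.

The number of bad coordinates is thus dominated by a binomial variable with mean $n^{3/5}$. It exceeds $2n^{3/5}$ with probability at most $\exp(-n^{3/5}/3)$. Each record that violates (8) makes coordinate $t_k+1$ bad, and these coordinates are distinct. □

Exploration samples can carry weight before time $k_0$. That phase contains few records.

**Lemma 5** *With probability at least $1-e^{-L}$, there are $O(L^2)$ records before time $k_0$.*

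*Proof* We may assume $\varsigma>0$. Fix $b<d$, and consider the iterations $k\ge1$ with $\gamma_{k-1}=\gamma_k=b$. None of them increases $Q_k(b)$. If $t_k>b$, then by Definition 1 all the weight lies on values above $b$, so $q_{k,1},\dots,q_{k,b+1}$ are multiplied by $1-\alpha$. Every record among these iterations has $t_k>b$.

After $O(\ln n)$ such records we have $Q_k(b)\le\alpha/2$. Immediately after each later one,
$$Q_k(b+1)\le(1-\alpha)(1+\alpha/2)\le1-\alpha/2.$$
While this bound holds, an iteration has $t_k>b$ with probability at least $(1-\varsigma)\alpha/2$. A bounded number of consecutive iterations with $t_k>b$ either raise the threshold or make $Q_k(b+1)\le\theta$, and then Lemma 1 applies.

So after each later record there is a probability, bounded below by a constant, that within $O(1)$ iterations the threshold rises or the run ends. Consequently there are $O(\ln n+L)=O(L)$ records at level $b$, except with probability $e^{-2L}$. Sum over $b<d$, and add iteration $0$ and the at most $d$ iterations that change the threshold. □

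### 4.3 The number of elite values

The best value has weight at least $1/|Y_k|$, so we must show that $Y_k$ is usually small. We do so by showing that a large $Y_k$ forces the threshold upward. The first step says that the probabilities of values below the best one cannot drop quickly, however small the frequencies are.

**Lemma 6** *Suppose only model samples carry weight in iteration $k$. Let $b\le y\le t_k$, and suppose $W_k(b)\ge1-\delta$ with $\delta\le\alpha/4$. Put $C_0=e/(1-\alpha)^2$. Then*
$$E[Q_{k+1}(b)\mid\mathcal G_k]\le(1-\alpha/2)Q_k(b)+\delta,\tag{9}$$
$$\max\Big\{E\Big[\frac{G_k(y)}{G_{k+1}(y)}\Bigm|\mathcal G_k\Big],\ E\Big[\frac{f_k(y)}{f_{k+1}(y)}\Bigm|\mathcal G_k\Big]\Big\}\le C_0\,e^{-\alpha Q_k(b)/2}.\tag{10}$$

*Proof* Summing (2) over $i\le b$ gives (9). For (10), fix $i\le y$ and condition on $\mathcal G_k$. Write $p,q$ and $p',q'$ for coordinate $i$ at times $k$ and $k+1$.

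If $i\le b$, then (1) gives $p'\ge(1-\delta)p$, so $p/p'=p+q'p/p'\le p+q'/(1-\delta)$. By (2),
$$E[p/p']\le1-\alpha q/2+2c_k(i-1).$$
The product of these bounds over $i\le b$ is at most $e^{1-\alpha Q_k(b)/2}$.

If $b<i\le y$, write (1) as $p'=(1-\alpha)p+\beta_0+\sum_{j\ge1}\beta_jB_j$. Here $\beta_0=\alpha W_k(i)$, and the $B_j$ are independent Bernoulli variables with mean $p$. Value-monotonicity gives $\beta_j\le\alpha c_k(t_k)\le\beta_0$. Take one more independent copy $B_0$, and let $V=(1-\alpha)p+\sum_{j\ge0}\beta_jB_j$. Then
$$1=E[V/V]=(1-\alpha)p\,E[1/V]+p\sum_{j\ge0}\beta_j\,E[1/V\mid B_j=1].$$
Every expectation on the right is at least $E[1/p']$. For the first, this is because $V\le p'$. For $j=0$ there is equality. For $j\ge1$, use $\beta_j+\beta_0B\le\beta_0+\beta_jB$ for $B\in\{0,1\}$. Since $1-\alpha+\sum_{j\ge0}\beta_j=1-\alpha c_k(i-1)$, we obtain
$$E[p/p']\le\frac1{1-\alpha c_k(i-1)}.$$
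The product of these bounds is at most $1/(1-\alpha)$. Now (10) follows from the independence of the coordinates and from $q_{k+1,y+1}\ge(1-\alpha)q_{k,y+1}$. □

**Lemma 7** *With probability at least $1-e^{-L}$, only $O(n^{2/3}\ln n)$ iterations $k\ge k_0$ have $|Y_k|\ge M$.*

*Proof* Let $\omega_k(y)=\min\{1,N_kf_k(y)\}$. Call iteration $k\ge k_0$ *wide* if $\sum_{y\ge\gamma_{k-1}}\omega_k(y)>M/8$. The model samples take all the values in a given set with probability at most the product of $\omega_k$ over that set. So in an iteration that is not wide, they take $M$ distinct values at or above $\gamma_{k-1}$ with probability at most $(M/8)^M/M!\le e^{-M}$. There are at most $e^L$ iterations, and at most one is interrupted. It therefore suffices to count the wide iterations.

Set $\delta=\alpha\theta/20$, $Q^*=(2/\alpha)\ln C_0$ and $s_1=\lceil(4/\alpha)\ln(10n)\rceil$. Choose a constant integer $s_2$ with $(1-\alpha/2)^{s_2}Q^*\le\theta/10$. Then set
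$$A=20C_0^{s_2},\qquad\kappa=\frac{1-\varsigma}{320A},\qquad\varepsilon=\frac{\delta\kappa}2.$$
Fix a wide iteration $k$, condition on $\mathcal F_k$, and put $b=\gamma_{k-1}+\lceil\varepsilon M\rceil$. The *episode* $k,\dots,k+s_1+s_2$ *succeeds* if during it the threshold reaches $b$ or the run ends. We claim that it succeeds with probability at least $\theta/2$.

We have $\sum_{y\ge b}\omega_k(y)\ge M/10$. Let $z$ be the least value for which $S:=\sum_{y=b}^z\omega_k(y)\ge M/20$. Then also $N_kG_k(z)\ge M/20$. For $l\ge k$ define
$$Z_l=\frac{G_k(z)}{G_l(z)}+\frac1S\sum_{y=b}^z\omega_k(y)\frac{f_k(y)}{f_l(y)},$$
so that $Z_k=2$. Call iteration $l$ *regular* if it is performed, is uninterrupted, and has $\gamma_l<b$, $t_l\ge z$ and $W_l(b)\ge1-\delta$. Regularity is determined by $\mathcal G_l$, and Lemma 6 applies to a regular iteration for all $y\in[b,z]$. Let $I_l$ be the indicator that $k,\dots,l-1$ are all regular. Let $\sigma$ be the first $l\ge k$ with $Q_l(b)\le Q^*$. We use four estimates.

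(i) Before time $\sigma$, the right side of (9) is at most $(1-\alpha/4)Q_l(b)$. Hence $\Pr(I_{k+s_1}=1,\ \sigma>k+s_1)\le1/10$.

(ii) Iterating (9) from time $\sigma$ bounds the conditional mean of $I_{\sigma+s_2}Q_{\sigma+s_2}(b)$ by $\theta/10+2\delta/\alpha=\theta/5$. This quantity therefore exceeds $\theta$ with probability at most $1/5$.

(iii) By (10) and the choice of $Q^*$, the process $I_lZ_lC_0^{-(l-\sigma)^+}$ is a nonnegative supermartingale. So with probability at least $9/10$, we have $I_lZ_l\le A$ for all $l\le\sigma+s_2$.

(iv) Suppose iteration $l$ is performed and $Z_l\le A$. Since $N_l\ge N_k$, we have $N_lG_l(z)\ge M/(20A)$, so $t_l\ge z$ except with probability $e^{-\Omega(M)}$. The values $y\in[b,z]$ with $f_l(y)\ge f_k(y)/(2A)$ account for at least half of $S$. Hence $\sum_{y=b}^z\omega_l(y)\ge M/(80A)$.

Some model sample has value $y$ with probability at least $(1-\varsigma)\omega_l(y)/2$, and these events are pairwise negatively correlated. The expected number of values in $[b,z]$ that occur is therefore at least $2\kappa M$. By Chebyshev's inequality, at least $\kappa M$ occur, except with probability $O(1/M)$. If also $\gamma_l<b$, these values are elite, and value-monotonicity gives
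$$1-W_l(b)\le\lceil\varepsilon M\rceil/(\kappa M)\le\delta.$$
So, except with probability $O(1/M)$, iteration $l$ is regular or makes the episode succeed.

The exceptional probabilities in (i)–(iv) total at most $2/5+O(s_1/M)\le1/2$. Outside these events, either the episode succeeds or $Q_l(b)\le\theta$ at some time $l$ within it. Applying Lemma 1 at the first such time proves the claim.

Start an episode at each wide iteration that is not covered by an earlier episode. At most $n/(\varepsilon M)+1$ episodes can succeed. By the claim and Chernoff's bound, there are $O(n/M)$ episodes, except with probability $e^{-\Omega(n/M)}$. Each has length $O(\ln n)$. □

### 4.4 The lower bound

We can now prove the main result.

**Theorem 1** *Fix $\alpha\in(0,1)$, $\varsigma\in[0,1)$ and $\rho\in(0,1-\varsigma)$. There are $c_0>0$ and $n_0$, depending only on these constants, with the following property. Let $n\ge n_0$ and $L=c_0n^{1/3}/\ln n$. Under Assumption 1, Algorithm A with any value-monotone update satisfies*
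$$\Pr(T\le e^L)\le7e^{-L}$$
*on LeadingOnes. In particular, this holds for the tilted update with any concave weighting function and any fitness function.*

*Proof* The conclusions of Lemmas 4, 5 and 7 fail with total probability at most $5e^{-L}$. Let $k_1$ be the first $k$ with $R_k\ge n/2$. If no iteration is interrupted and $k_1$ does not exist, then $T>e^L$. It remains to consider a list $\mathcal V_{k_1}$ for which those conclusions hold before time $k_1$. Condition on such a list.

By Lemma 4, $R_{k_1}\le n/2+d$, and the number of records before $k_1$ is at least
$$\frac n{2d}\ge\frac{n^{2/3}\ln n}{7c_0}.$$
Discard the records before $k_0$, those that violate (8), and those with $|Y_k|\ge M$. This removes $O(n^{2/3}\ln n)$ records. In each remaining one, the samples of value $t_k$ have total weight at least $1/M$. These records are therefore marked in the sense of Lemma 3, with
$$\mu=\alpha/M,\qquad u=n^{-2/5},\qquad s=\lceil e^{3L}\rceil.$$
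That lemma requires $O(n^{2/3}\ln n)$ marked iterations. Neither implied constant depends on $c_0$, so the lemma applies when $c_0$ is small enough. Hence $\pi_{k_1}\le e^{-2L}$ with probability at least
$$n^{-3/5}/6-\exp(-e^L)\ge n^{-3/5}/7.$$

At least $n/3$ coordinates are fresh at time $k_1$. By Lemma 2, one of them has $p_{k_1,i}\le e^{-2L}$, except with probability $\exp(-n^{2/5}/21)\le e^{-L}$. This frequency cannot increase until a model sample has a one in position $i$ or an iteration is interrupted. Such a model sample appears among the at most $e^L$ remaining samples with probability at most $e^{-L}$. Without such a sample or an interruption, the optimum is not found. □

Because the success probability is exponentially small in $L$, independent restarts also need $e^{\Omega(L)}$ evaluations.

## 5 Upper bounds

We now show that the exponent in Theorem 1 cannot be raised, and that the large cost comes from ignoring multiplicities. Write $\ell=\ln n$. Constants may now also depend on the fixed concave weighting function $w$.

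### 5.1 The tilted update

**Theorem 2** *Let $\varsigma=0$ and $\phi(y)=y$, and use the basic threshold. For a sufficiently large constant $C$, the tilted update with $N_k=N=\lceil\exp(Cn^{1/3}\ln n)\rceil$ samples the optimum of LeadingOnes within $O(n^{2/3})$ iterations, with probability $1-O(1/n)$.*

*Proof* In this proof $L=\ln N$, and implied constants do not depend on $C\ge1$. Define
$$\Lambda_k(y)=-\ln G_k(y),\qquad v_k=\sum_j(a_k^j)^2,\qquad\xi_{k,i}=p_{k+1,i}-E[p_{k+1,i}\mid\mathcal G_k].$$
With probability $1-O(1/n)$, the following hold for all $k\le n$ and all $y$ and $i$.

- (E1) If $Nf_k(y)\ge2n^5$, then $m_k(y)\ge n^5$.
- (E2) If $\Lambda_k(y)\le L-\ell$, then $t_k\ge y$. If $\Lambda_k(y)\ge L+3\ell$, then $t_k<y$.
- (E3) If $G_k(y)\ge1-\theta$, then $\hat\gamma_k\ge y$. If $G_k(y)<\rho/2$, then $\hat\gamma_k<y$.
- (E4) If every sample of value at most $i-2$ has weight at most $n^{-5}$, then $|\xi_{k,i}|\le n^{-2}$.
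- (E5) If $\sum_{l<k}v_l\le1/(150\ell)$, then $|\sum_{l<k}\xi_{l,i}|\le1/10$.

The first three are binomial estimates. For the last two, (1) and Hoeffding's lemma give $E[e^{z\xi_{k,i}}\mid\mathcal G_k]\le e^{z^2v_k/8}$. The resulting tail bound for (E4) is $2e^{-2n}$. The resulting maximal bound for (E5) is $2n^{-3}$ per coordinate.

Assume (E1)–(E5). We prove the following by induction on $k$, for as long as $t_0,\dots,t_k<n$, with a constant $c_1>0$ fixed in Step 4.

- (a) All $p_{k,i}$ are at least $\frac14$, and the fresh ones are at most $\frac34$.
- (b) $t_k\ge R_k+c_1L/\ell$.
- (c) $m_k(y)\ge n^5$ for $\gamma_k\le y\le t_k-30\ell$.

Statement (b) gives $k+1\le n\ell/(c_1L)$, which proves the theorem.

Statement (a) and (E2) alone imply
$$|\Lambda_k(t_k)-L|\le3\ell,\qquad t_k\le R_k+4L.\tag{11}$$
They also imply, for $R_k<y\le t_k-30\ell$,
$$Nf_k(y)\ge\tfrac14NG_k(t_k)\,(4/3)^{30\ell}\ge2n^5.\tag{12}$$
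This settles $k=0$. Now suppose (a)–(c) hold up to time $k$. The estimates of Step 1 hold at every time up to $k$.

*Step 1: the weights.* By (E3), $G_l(\hat\gamma_l)\ge\rho/2$. From iteration $l$ on, the first $\hat\gamma_l$ frequencies cannot decrease. Thus $G_k(\gamma_k)\ge\rho/2$, and (a) and (11) give $\Delta_k:=t_k-\gamma_k\ge L/2$. By (c), the normalizing sum of the tilt is at least $\Delta_k^2/3$. Therefore
$$c_k(y)\le6K/L,\qquad v_k=\sum_{y\in Y_k}\frac{c_k(y)^2}{m_k(y)}=O(\ell/L^2).\tag{13}$$
By (2), (c) and (E4),
$$q_{k+1,i}\le(1-\alpha W_k(i))\,q_{k,i}+\alpha c_k(i-1)+n^{-2}\qquad(i\le t_k-30\ell).\tag{14}$$

*Step 2: the threshold.* Let $\delta=\theta/12$ and $s=\lceil4\ell/\alpha\rceil$. For $j+s\le k$, put $b=\gamma_j+\lceil\delta\Delta_j\rceil$. If $j\le l<j+s$ and $\gamma_l<b$, then (b) and (c) give $|Y_l|\ge\Delta_j/2$. Value-monotonicity then gives $1-W_l(b)\le3\delta$. Summing (14),
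$$Q_{l+1}(b)\le(1-\alpha/2)Q_l(b)+3\alpha\delta+1/n.$$
After $s$ such steps $Q_{j+s}(b)\le\theta$. By (E3), $\gamma_{j+s}\ge b$ in every case.

It follows that $\Delta_{j+s}\le(1-\delta)\Delta_j+4Ls$, and so $\Delta_j=O(L\ell)$ for all $j\le k$. Since the threshold gains at least $\delta L/2$ every $s$ iterations, there is $r=O(\ell^2)$ such that $\gamma_k>t_{k-r}$ whenever $k\ge r$. For $\gamma_k\le y<n$, coordinate $y+1$ was therefore fresh at time $\max(0,k-r+1)$. Hence
$$q_{k+1,y+1}\ge\tfrac14(1-\alpha)^r=e^{-O(\ell^2)}.\tag{15}$$

*Step 3: statement (a) at time $k+1$.* By (b) and (13),
$$\sum_{l\le k}v_l=O(n\ell^2/L^3)=O\big(1/(C^3\ell)\big).$$
So (E5) applies when $C$ is large. By (2), the conditional drift of $p_{l,i}$ is $\alpha\big(W_l(i)q_{l,i}-c_l(i-1)p_{l,i}\big)$.

This drift vanishes if $i\ge t_l+2$, so the fresh frequencies are within $1/10$ of $\frac12$. It is nonnegative if $i\le t_l$ and $p_{l,i}\le\frac12$, and it is always at least $-6K/L$. The case $i=t_l+1$ occurs at most once, by (b). Summing from the last time at which the frequency was at least $\frac12$ gives $p_{k+1,i}\ge\frac12-\frac15-12K/L\ge\frac14$.

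*Step 4: statements (b) and (c) at time $k+1$.* Let $z=t_k-\lceil L/4\rceil$. By (a) and (11), $\Lambda_k(z)\ge0.6L$. Since $-\ln(1-q)\le2q$ on $[0,\frac34]$, we have $Q_k(z)\ge0.3L$. By (c) and value-monotonicity,
$$W_k(z)\ge\frac{L/4-30\ell}{\Delta_k+1}=\Omega(1/\ell).$$
The function $-\ln(1-q)$ has slope between 1 and 4 on $[0,\frac34]$. Use (14) for $i\le t_k-30\ell$, and (a) for the remaining coordinates up to $t_k$. This gives
$$\Lambda_{k+1}(t_k)\le\Lambda_k(t_k)-\alpha W_k(z)Q_k(z)+O(\ell)\le L-2c_1L/\ell,\tag{16}$$
for a constant $c_1>0$ that depends only on $\alpha$ and $\rho$.

If $t_{k+1}<n$, then (16), (a) and (11) at time $k+1$ give (b). For $\gamma_{k+1}\le y\le t_k$, (15) and (16) give $Nf_{k+1}(y)\ge2n^5$. Together with (12) and (E1), this gives (c). □

Theorems 1 and 2 show that, without exploration, the optimally tuned tilted update costs $\exp(n^{1/3+o(1)})$ evaluations.

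### 5.2 Updates that count samples

**Theorem 3** *Let $\varsigma=0$. In each of the following cases, the optimum of LeadingOnes is sampled within $O(n)$ iterations with probability $1-O(1/n)$.*

1. *The update is uniform, $w$ is not the identity, and $N_k=N=\lceil Cn\ln n\rceil$ for a sufficiently large constant $C$.*
2. *The update is tilted with multiplicities, $\phi(y)=y$, the threshold is basic, and $N_k=N=n^7$.*

*Proof* Let $\hat G_k(y)$ be the fraction of samples with value at least $y$. In both cases the weight of an individual sample is nondecreasing in its value. Hence $\bar a_k(y)=W_k(y)/\hat G_k(y)$ is nondecreasing for $y\le t_k$, and $\bar a_k(0)=1$.

Fix $i$. Obtain $\tilde a^j$ from $a_k^j$ by averaging the weights over the samples of value at least $i-1$, leaving the others unchanged. Then
$$p_{k+1,i}-p_{k,i}=\alpha(r_{k,i}+\zeta_{k,i}),\qquad\zeta_{k,i}=\sum_j\tilde a^j(x_{k,i}^j-p_{k,i}).$$
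Here $r_{k,i}=\hat G_k(i)(\bar a_k(i)-\bar a_k(i-1))\ge0$ for $i\le t_k$, and $r_{k,i}=0$ otherwise. Telescoping gives
$$\sum_ir_{k,i}\ge W_k(z)-\hat G_k(z)\qquad(z\le t_k).\tag{17}$$
While all the partial sums $\sum_{l<k}\zeta_{l,i}$ stay in $[-\frac14,\frac14]$, every frequency is at least $\frac14$ and $\sum_{l<k}\sum_ir_{l,i}\le n/\alpha$. It therefore suffices to bound (17) below by a positive constant and to control these partial sums for $O(n)$ iterations.

In case 1, the weights $\tilde a^j$ are at most $K/N$ and depend only on the first $i-1$ bits of the samples. The maximal Hoeffding–Azuma inequality controls the partial sums when $C$ is large. If $G_k(n)>\frac12$, the optimum is sampled except with probability $2^{-N}$. Otherwise, the first $z$ with $G_k(z)\le\frac12$ has $G_k(z)\ge\frac18$. Then $\hat G_k(z)\in[\frac1{16},\frac34]$, except with probability $e^{-\Omega(N)}$. Now $W_k(z)=w(\hat G_k(z))$, and $w(x)-x$ has a positive minimum on that interval.

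In case 2, group the samples by $\min(H,i-1)$, which depends only on their first $i-1$ bits. With probability $1-O(1/n)$, two estimates hold throughout $O(n)$ iterations. Every group satisfies $|\sum(x_{k,i}^j-p_{k,i})|\le\sqrt{3N\ell}$, and $|\hat G_k-G_k|\le1/n$. As in Step 1 above, $G_k(\gamma_k)\ge\rho/2$.

Suppose the optimum is not sampled, and let $z=\min Y_k+1$. Then $\hat G_k(z-1)=\hat G_k(\gamma_k)$ and $p_{k,z}\ge\frac14$ give $\hat G_k(z)\ge\rho/13$. So the normalizing sum of the tilt is $\Omega(N)$, and every weight is $O(n/N)$. There are at most $n$ groups, hence
$$|\zeta_{k,i}|=O\big(n^2\sqrt{\ell/N}\big)=o(1/n).$$
This controls the partial sums by induction on $k$. Finally, $W_k(z)=1$ and $\hat G_k(z)\le\rho$, so (17) is at least $1-\rho$. □

The restriction $\varsigma=0$ cannot be dropped in case 1.

**Proposition 2** *Let $\varsigma>0$, let $w$ be a fixed optimal-seeking weighting function, and let $N_k\ge n$. On any objective over $\{0,1\}^n$ with a unique maximizer $x^*$, Algorithm A with the uniform update has cost $e^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.*

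*Proof* Except with probability $e^{-\Omega(n)}$ per iteration, at least a fraction $\varsigma/2$ of the samples are exploration samples. Except with probability $e^{-\Omega(n)}$ per sample, each of them differs from $x^*$ in at least $n/3$ positions. By concavity their total weight is at least $\delta=1-w(1-\varsigma/2)$, and strict concavity makes $\delta$ positive. Then $\|p_{k+1}-x^*\|_1\ge\alpha\delta n/3$, so $g_{p_{k+1}}(x^*)\le e^{-\alpha\delta n/3}$. Take a union bound over the first $e^{cn}$ samples, for a small constant $c>0$. □

## 6 Conclusion

At constant gain and without exploration, the uniform CWO update has a polynomial guarantee on LeadingOnes, and the update that tilts distinct outcomes has none. The best possible cost of the latter is $\exp(n^{1/3+o(1)})$. No concave weighting function, fitness function, nondecreasing sample-size rule, or admissible constant exploration rate lowers the exponent. Since tilting with multiplicities is polynomial, the loss comes from discarding the number of samples behind each outcome.

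The two bounds on the logarithm of the cost differ by a factor of order $\ln^2n$. Our proofs do not cover vanishing gains, clipped frequencies, or the two-density smoothing of Remark 1. In particular, they do not contradict the vanishing-gain theorem of [1], and they do not show that this mechanism caused the differences observed there on traveling salesman instances.
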